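# Nonexistence of selfish echelon and V equilibria in a fixed-wing wake model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ identical birds that follow a fixed leader, each maximizing its own wake benefit. For a fixed-wing wake model, Shi and Hendrickx showed that an echelon with fixed lateral positions is not a Nash equilibrium when its spacings lie in a bounded window. For the same model and parameter values, we remove the window: with their lateral spacing, no pure Nash equilibrium exists, for echelon or V formations, whether birds interact with their two nearest neighbors on each side or with any larger number.

We then let the birds move laterally as well. No line formation is even a local equilibrium if adjacent birds are at least 0.8 wingspan apart laterally, at least 0.25 wingspan apart longitudinally, and at most 12 wingspans apart. Finally, when all pairs interact, no collision-free planar configuration of any shape is a Nash equilibrium.

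## I. Introduction

Migrating birds often fly in echelon or V formations, where each follower receives extra lift from the wake of the bird ahead [1], [2]. That a formation saves energy does not imply that its members have an incentive to keep their places in it.

Shi and Hendrickx [3] posed this question as a game. Their birds form an echelon with prescribed lateral positions and interact with neighbors at most two places away. They gave first-order conditions that exclude a Nash equilibrium whose spacings lie in a given interval. For a horseshoe vortex model with dissipation, they checked the three-bird conditions on plots, for spacings from about 0.3 to 9.3 wingspans. Extensions to larger flocks are stated there without proof. They also studied cooperative birds, which we do not consider.

The question is examined numerically in [4]. For a different wake model, with one relevant predecessor per agent, Beaver et al. [5] show that flying at the individually optimal airspeed does not sustain a V, and design a controller that does. Flapping wakes are modeled in [6]. To our knowledge, no earlier proof for the model of [3] covers unrestricted spacings, V formations, long-range interactions, or selfish lateral motion.

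Our contribution is Theorem 3, which treats these cases for the model and parameters of [3].

1. With the lateral spacing of [3], there is no Nash equilibrium, with no restriction on the order or the longitudinal spacing of the birds. If one arm has at least two followers, some bird can always gain more than a sixth of the largest benefit that a neighbor can provide.
2. With free lateral positions, there is no local equilibrium within the spacing ranges given in the abstract. For an ordered echelon with the lateral spacing of [3], the range extends to 2500 wingspans.
3. With free lateral positions and all pairs interacting, there is no collision-free Nash equilibrium of any shape.

We take from [3] the idea of testing the last two birds, and the formula for the mutual benefit of a pair. Without dissipation, that mutual benefit does not depend on the longitudinal offset, which is Munk's stagger theorem [7]. Our third result uses an undercutting argument of the kind familiar from Hotelling's game [8].

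Section II defines the games. Section III gives two nonexistence criteria for a general benefit. Section IV treats the wake model, and Section V concludes. The Appendix proves three technical lemmas.

## II. Preliminaries

### A. Notations

Agent $i$ has position $p_i=(x_i,y_i)$, and the flock flies in the direction of increasing $x$. We write $p_{ij}=p_i-p_j$, and similarly $x_{ij}$ and $y_{ij}$. Agent $j$ is *ahead* of $i$ if $x_j>x_i$. Subscripts $x,y,u,R$ denote partial derivatives.

### B. Formations, benefits and equilibria

The agents are labeled $-m',\dots,m$, where $m,m'\ge0$ and $m+m'=n\ge2$. Agent $0$ is the leader, fixed at the origin, and the others are followers. The positive and the negative labels form the two *arms*. Agents with consecutive labels are *adjacent*.

Fix an interaction range $K\in\{2,3,\dots,\infty\}$ and let $\mathcal N_i=\{j:0<|i-j|\le K\}$. Agent $i$ receives
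$$f^{(i)}(p)=\sum_{j\in\mathcal N_i}f(p_{ij}),$$
where the inter-agent benefit $f(x,y)$ is even in $y$.

In the *lane game*, $y_i=i\beta$ for a given $\beta>0$, and each follower chooses $x_i\in\mathbb R$. In the *planar game*, each follower chooses $p_i\in\mathbb R^2$. A configuration is a *Nash equilibrium* (NE) if no follower can increase its benefit by moving alone. It is a *local NE* if this holds for all sufficiently small moves. Up to reflection, the game of [3] is the lane game with $m'=0$ and $K=2$.

### C. Problem formulation

*Problem 1.* Determine whether these games have an NE, and whether a formation with realistic spacings can be a local NE.

## III. Nonexistence of the NE for a general benefit

### A. Fixed lateral positions

The outermost agent of an arm wants to be behind its inner neighbor, but that neighbor may want to be behind it too. We compare these incentives for moves of any size.

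Let $m\ge2$ and $F_k(x)=f(x,k\beta)$. Let $K_i$ be the number of $j\in\mathcal N_i$ with $j<i$. Given nonempty sets $\mathcal P_k\subseteq\mathbb R$, define
$$\lambda_k(t)=\sup_{x\in\mathcal P_k}\big(F_k(x)-F_k(x+t)\big),$$
$$G_1(z)=\sup_t\Big(F_1(z+t)-F_1(z)-\sum_{k=2}^{K_m}\lambda_k(t)\Big),$$
$$G_2(z)=\sup_t\Big(F_1(-z+t)-F_1(-z)-\sum_{k=1}^{K_{m-1}}\lambda_k(t)\Big).$$

**Theorem 1.** *In the lane game, suppose $x_{i(i-k)}\in\mathcal P_k$ for $i\in\{m-1,m\}$ and $1\le k\le K_i$. Let $z=x_{m(m-1)}$. The supremum of the gains available to agent $m$ is at least $G_1(z)$, and for agent $m-1$ it is at least $G_2(z)$. Hence no such configuration is an NE if $\max(G_1,G_2)>0$ on $\mathcal P_1$.*

*Proof.* Move one of the two agents by $t$. Its benefit from the other changes by $F_1(z+t)-F_1(z)$ or $F_1(-z+t)-F_1(-z)$, respectively. Each remaining neighbor has a smaller label, and the loss from the one $k$ places away is at most $\lambda_k(t)$. ∎

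*Remark 1.* Take $m'=0$, $K=2$ and $\mathcal P_k=k\mathcal P$, with $\mathcal P$ a compact negative interval and $f$ continuously differentiable for $x\ne0$. Let $\varepsilon=\max_{2\mathcal P}|F_2'|$. Letting $t\to0$, the inequality $G_1(z)\le0$ gives $|F_1'(z)|\le\varepsilon$. Likewise $G_2(z)\le0$ gives $F_1'(-z)\ge-\max_{\mathcal P}F_1'-\varepsilon$, where $\varepsilon$ is absent if $n=2$. So Theorem 1 contains Theorems 1–2 and Propositions 1–2 of [3].

### B. Free lateral positions

In the plane, either of two followers can take a place next to the other. For followers $i\ne j$ and $w\in\mathbb R^2$, let
$$L_i(w)=\sum_{k\ne i,j}\big(f(p_{ik})-f(p_{ik}+w)\big),$$
and define $L_j(w)$ in the same way.

**Theorem 2.** *In the planar game with $K=\infty$, a configuration is not an NE if, for some followers $i\ne j$ and some $w$,*
$$2f(w)>f(p_{ij})+f(p_{ji})+L_i(w)+L_j(w).$$

*Proof.* Add the gain of $i$ from moving to $p_j+w$ and the gain of $j$ from moving to $p_i+w$. The sum is the left side minus the right side, so one of the two gains is positive. ∎

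## IV. An application to line migratory formation

We use the model of [3, Sec. V], with the half wingspan as unit of length. Its parameters are then the same for all species:
$$a=\pi/4,\qquad r=0.04,\qquad \kappa=1.05\cdot10^{-4},\qquad R=R(x)=r^2+\kappa|x|.$$
As in [3], $\beta=1+a$. We also set $\gamma=1-a$ and $\ell=r^2/\kappa=15.238\ldots$, so that $\kappa/R=1/(|x|+\ell)$.

For a function $\psi$ of a variable $u$, write
$$[\psi]_y=\psi(y+\beta)+\psi(y-\beta)-\psi(y+\gamma)-\psi(y-\gamma),\qquad \langle\psi\rangle_y=\int_{-1}^1\!\int_{-a}^a\psi(y+\xi+\eta)\,d\xi\, d\eta .$$
Then $[\psi]_y=\langle\psi''\rangle_y$. The measure $\langle\cdot\rangle_y$ has mass $\pi$, mean $y$, variance below $0.54$, and support $|u-y|\le\beta$.

Let $\sigma=\sqrt{x^2+u^2}$, $S_0=\sqrt{\sigma^2+r^2}$ and $S=\sqrt{\sigma^2+R}$. Up to a positive factor, the upwash at $(x,y)$ is $\Phi_u(x,y+a)-\Phi_u(x,y-a)$, where
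$$\Phi(x,u)=\frac{xS_0}{x^2+r^2}-\ln(S+x).$$
The benefit is the integral of the upwash over the wing. Thus
$$f(x,y)=[\Phi]_y,\qquad h(x,y):=f(x,y)+f(-x,y)=-[\ln(u^2+R)]_y. \tag{1}$$

We call a configuration a *line formation* if, for all adjacent pairs,
$$y_{i+1}-y_i\ge1.6,\qquad |x_{i+1}-x_i|\ge\tfrac12,\qquad \|p_{i+1}-p_i\|\le24 .$$
No longitudinal order is assumed. A configuration is *collision-free* if every pair satisfies $|x_{ij}|>1/5$ or $|y_{ij}|>2$.

**Theorem 3.** *Consider the benefit (1), any $m,m'\ge0$ with $m+m'=n\ge2$, and any $K\in\{2,3,\dots,\infty\}$.*

*(i) The lane game has no NE. If an arm has at least two followers, then in every configuration one of its two outermost birds can gain more than $\frac16\max_x f(x,\beta)$.*

*(ii) No line formation is a local NE of the planar game or of the lane game. If $m'=0$, the lane game also has no local NE with $x_{i(i-1)}\in[-5000,-\frac12]$ for all followers $i$.*

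*(iii) If $K=\infty$, the planar game has no collision-free NE.*

We prove (ii) first, since (i) uses it for the three-bird V. The decimal bounds below come from evaluating explicit formulas at finitely many points.

### A. Estimates on the wake benefit

Two effects act on a bird. Every other bird makes a backward move attractive, while the dissipation of the wake it rides makes a forward move attractive. They are measured by
$$A(x,y)=\langle\sigma^{-3}\rangle_y,\qquad D(x,y)=\kappa\,[(u^2+R)^{-1}]_y .$$
Put $A_k(x)=A(x,k\beta)$. We have the closed forms
$$A(x,y)=\frac{[\sigma]_y}{x^2}\quad(x\ne0),\qquad A(0,y)=\frac{\pi y}{(y^2-\beta^2)(y^2-\gamma^2)}\quad(y>\beta). \tag{2}$$
The function $A$ decreases in $|x|$, and $A\le\pi|x|^{-3}$. Both $A$ and $|A_x|$ decrease in $|y|\ge\beta$, and $y^3A(0,y)$ decreases in $y>\beta$. Jensen's inequality gives
$$A\ge\pi(x^2+y^2+0.54)^{-3/2},\qquad |A_x|\ge3\pi|x|(x^2+y^2+0.54)^{-5/2}. \tag{3}$$

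The definition of $D$, and the bound $|\partial_u^2(u^2+R)^{-1}|\le6u^{-4}$, give
$$-\frac2\ell\le D\le\frac1{|x|+\ell},\qquad |D|\le\frac{6\kappa A(0,y)}{y-\beta}\quad(y>\beta). \tag{4}$$
We have $\sum_{k\ge2}A(0,1.6k)\le A(0,3.2)+27A(0,4.8)\sum_{k\ge3}k^{-3}$. Hence
$$\sum_{k\ge2}A(0,1.6k)\le0.21,\qquad \sum_{k\ge2}\ \sup_{x,\ |y|\ge1.6k}|D(x,y)|\le10^{-4}. \tag{5}$$

**Lemma 1.** *Suppose $s:=\min_{|u-y|\le\beta}\sigma>0$. Then:*

*(a) $f_x=-(1+\theta)A+\mathbf 1_{x<0}D$, with $|\theta|\le0.012/s^2+0.0013/s$. At $x=0$ this holds for both one-sided derivatives.*

*(b) $|f_y-\mathbf 1_{x<0}h_y|\le7.5A$.*

*(c) If $x\ne0$ and $s\ge2.6$, then $|f_{xx}+A_x-\mathbf 1_{x<0}h_{xx}|\le0.008A$.*

In particular, $|\theta|\le0.051$ if $s\ge1/2$, and $|\theta|\le0.0045$ if $s\ge\beta$.

At a local NE, the left derivative of $f^{(i)}$ in $x_i$ is nonnegative and the right derivative is nonpositive. Some convex combination of them vanishes. So, if $s>0$ for all pairs, every follower satisfies
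$$\sum_{j\in\mathcal N_i}(1+\theta_{ij})A(p_{ij})=\sum_{j\in\mathcal N_i,\ x_j>x_i}D(p_{ij}), \tag{6}$$
with $\theta_{ij}$ bounded as in Lemma 1(a). We write $\Sigma_i=\sum_{j\in\mathcal N_i}A(p_{ij})$.

Next, define
$$\underline A_1(d)=\pi(d^2+3.75)^{-3/2},\qquad \underline A_2(d)=\pi(d^2+13.4)^{-3/2},$$
$$\underline\phi(d)=\frac1{d+\ell}-A_1(d),\qquad \overline\phi(d)=\frac1{d+\ell}-\underline A_1(d).$$

**Lemma 2.**

*(a) $\overline\phi\le0.017$ on $[3.3,4]$, $\overline\phi\le0.0291$ on $[3.3,5]$, and $\overline\phi\le0.038$ on $[3.3,\infty)$.*

*(b) $\underline\phi\ge0.034$ on $[6,13]$, $\underline\phi\ge0.0286$ on $[5,13]$, and $\underline\phi\ge0.0252$ on $[5,24]$.*

*(c) $|A_1'(d)|-0.98(d+\ell)^{-2}$ is at most $0.0087$ for $d\ge5$, and at most $0.0064$ for $d\ge6$.*

We also use the following upper bounds, obtained from (2).

| $A_2(3.5)$ | $A_2(4)$ | $A_2(8)$ | $A_2(8.8)$ | $A_3(0)$ | $A_3(3)$ | $A_3(3.3)$ | $A_4(0)$ | $A_5(0)$ |
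|---|---|---|---|---|---|---|---|---|
| 0.0264 | 0.0211 | 0.0047 | 0.0037 | 0.0231 | 0.0145 | 0.0134 | 0.00921 | 0.00461 |

### B. Absence of the local NE

*Proof of Theorem 3(ii).* Suppose that a line formation is a local NE of one of the two games. All pairs have $s\ge1/2$.

*Step 1. The formation is a V or an echelon.* Suppose a follower has no adjacent bird ahead of it. By (5), the right side of (6) is at most $2\cdot10^{-4}$. By (3), the left side is at least $0.949\pi\cdot576.54^{-3/2}>2.1\cdot10^{-4}$, which is impossible. Working inward from the end of each arm, we find that every follower is behind its inner neighbor.

For $i>0$, put $d_i=x_{i-1}-x_i\in[\frac12,24]$ and $\epsilon_i=y_i-y_{i-1}-\beta$. Quantities for $i<0$ are defined by reflection. All birds ahead of $i>0$ have smaller labels. So the right side of (6) is within $10^{-4}$ of $D(p_{i(i-1)})$. By (4), it is at most $0.0637$, and $\Sigma_i\le0.068$.

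*Step 2. The lateral spacings are almost $\beta$.* We show that
$$0\le\epsilon_i\le1.5R(d_i)\le0.0062. \tag{7}$$
In the lane game $\epsilon_i=0$, so consider the planar game. With $g(u)=2u/(u^2+R)$,
$$-h_y=[g]_y=\Big\langle\frac{4u(u^2-3R)}{(u^2+R)^3}\Big\rangle_y .$$
For a bird $k\ge2$ places inward of $i$, we have $u\ge0.7k$ and $R\le r^2+24k\kappa$. Hence $0\le-h_y\le4A(0,1.6k)$ for that pair. The lateral first-order condition, Lemma 1(b) and (5) now give
$$-0.51\le-7.5\,\Sigma_i\le H\le0.84+7.5\,\Sigma_i\le1.35,\qquad H:=h_y(p_{i(i-1)}).$$

Write $\epsilon=\epsilon_i>-0.19$, $y=\beta+\epsilon$ and $R=R(d_i)\le0.00412$. Then
$$H=g(\epsilon+2a)+g(\epsilon+2)-g(\epsilon)-g(\epsilon+2\beta).$$

- If $\epsilon\le0$, then $H\ge1.27+0.99-0.6>1.35$.
- If $1.5R\le\epsilon\le\frac12$, then $g(\epsilon)\ge2.97$, because $g$ is unimodal on the positive axis. So $H\le1/a+1-2.97<-0.51$.
- If $\epsilon\ge\frac12$, the integral formula gives $-H\ge3.6A(0,y)$. Also $D\le12\kappa A(0,y)$ by (4), and $A(0,y)\ge\pi/24^3$. By (6), $7.5\Sigma_i\le\frac{7.5}{0.949}(D+10^{-4})<3.5A(0,y)$.

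Each case contradicts the bounds on $H$, which proves (7).

Consequently, a pair $k$ places apart with longitudinal distance $d$ has $A\le A_k(d)$ and $|A_x|\le|A_k'(d)|$. For $k=1,2$, it also has $A\ge\underline A_k(d)$ and $|A_x|\ge|\underline A_k'(d)|$, by (3). Moreover,
$$D(p_{i(i-1)})\ge\frac{\kappa}{\epsilon_i^2+R}-0.66\kappa\ge\frac1{d_i+\ell}-0.00031. \tag{8}$$

*Step 3. Balance inequalities.* If $d_i\le3$, the left side of (6) is at least $0.949\,\underline A_1(3)>0.065$. If $3\le d_i\le3.3$, it is at least $0.9955\,\underline A_1(3.3)>0.0557$, while the right side is below $0.055$. Hence $d_i>3.3$ for every follower.

All pairs therefore have $s\ge\beta$, and $\Sigma_i\le0.055$. The terms $\theta_{ij}A(p_{ij})$ in (6) total at most $0.00025$ in absolute value. With $E_i=\Sigma_i-A(p_{i(i-1)})$, we obtain from (6) and (8)
$$\Sigma_i\ge\frac1{d_i+\ell}-0.0007,\qquad \underline\phi(d_i)-0.0007\le E_i\le\overline\phi(d_i)+0.0004\le0.0384. \tag{9}$$

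*Step 4. The end of an arm.* Assume $(m,m')\ne(1,1)$. After a reflection, we may assume that $m\ge2$ and that either $m'\le1$ or no bird is behind bird $m$. Put $d=d_m$ and $d'=d_{m-1}$. We first claim that
$$E_m\le A_2(d+3.3)+0.0231. \tag{10}$$

Bird $m-2$ contributes at most $A_2(d+3.3)$. Birds $0,\dots,m-3$ occur only if $m\ge3$, and contribute at most $\sum_{k\ge3}\pi(3.3k)^{-3}\le0.0068$.

For $0\le l<m'$, bird $-m'+l$ is at longitudinal distance at least $3.3l$ from bird $m$. It contributes at most $A_{n-l}(3.3l)$. By the Cauchy–Schwarz inequality,
$$A_{n-l}(3.3l)\le(1+\beta^2/3.3^2)^{3/2}A_n(0)\le1.47A_n(0).$$
Since $k^3A_k(0)$ decreases, the total from the other arm is at most:

- $1.47\max\{A_4(0),2A_5(0)\}\le0.0136$, if $m\ge3$;
- $1.47\cdot3A_5(0)\le0.0204$, if $m=2$ and $m'\ge3$;
- $\max\{A_3(0),\,A_4(0)+A_3(3.3)\}\le0.0231$, if $m=2$ and $m'\le2$.

This proves (10).

If $5\le d\le13$, then (10) gives $E_m\le0.0278$, while (9) and Lemma 2 give $E_m\ge0.0279$. If $13\le d\le24$, they give $E_m\le0.0239$ and $E_m\ge0.0245$. So $d<5$. Also $\underline A_1(d)\le E_{m-1}\le0.0384$, so $d>3.8$.

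We now compare the last two birds. Every $j\le m-3$ in $\mathcal N_m$ is also in $\mathcal N_{m-1}$. Therefore
$$\Sigma_m\le E_{m-1}+A_2(d+d')+\Theta,\qquad \Theta=\sum_{j\in\mathcal N_m,\ j\le m-3}\big(A(p_{mj})-A(p_{(m-1)j})\big).$$
By the monotonicity of $A$, a term of $\Theta$ can be positive only if $x_j<x_m+d/2$, which forces $j<0$. There is at most one such bird. Indeed, if $m'\ge2$, all such birds lie in $[x_m,x_m+2.5)$, while the gaps in an arm exceed $3.3$.

Suppose this bird is absent, or satisfies $m-j\ge4$. For $u\ge3\beta$,
$$(|x|+5)^2+(u-\beta)^2\le2.2x^2+46+(u-\beta)^2\le2.2(x^2+u^2).$$
So $A(p_{(m-1)j})\ge0.3A(p_{mj})$, and $\Theta\le0.7A_4(0)\le0.0065$. Using (9) and $d<5$,
$$0.0494<\frac1{d+\ell}\le\overline\phi(d')+A_2(3.8+d')+0.0076 .$$
For $d'\le5$, the right side is at most $0.0291+\pi/7.1^3+0.0076<0.046$. For $d'\ge5$, it is at most $0.038+0.0037+0.0076=0.0493$. This is a contradiction.

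The remaining possibility is $m=2$ and $j=-1$. Then $m'=1$, since a bird $-2$ would be behind bird $2$.

*Step 5. Two small formations.* Up to reflection, two cases are left: $(m,m')=(2,1)$ with $d_2<5$, and $(m,m')=(1,1)$. In both, we have $t:=x_1-x_{-1}\ge0$ and $d_{-1}=d_1+t$.

Since $\underline A_2(t)\le E_1\le0.0384$ and $\underline A_2(2)>0.043$, we have $t>2$. So Lemma 1(c) applies to all pairs containing bird $1$. By (7),
$$h_{xx}(p_{10})=\kappa^2[(u^2+R)^{-2}]_{\beta+\epsilon_1}\ge\kappa^2\big((\epsilon_1^2+R)^{-2}-0.23\big)\ge0.98(d_1+\ell)^{-2}.$$
Let $B=\sum_{j\in\mathcal N_1\setminus\{0\}}|A_x(p_{1j})|$. All birds in this sum are behind bird $1$. Its second-order condition gives
$$B\le|A_1'(d_1)|-0.98(d_1+\ell)^{-2}+0.0005 .$$
By Lemma 2(c),
$$d_1\ge5\ \Rightarrow\ B\le0.0092,\qquad d_1\ge6\ \Rightarrow\ B\le0.0069. \tag{11}$$
Below we use that $|\underline A_1'|$ and $|\underline A_2'|$ decrease on $[2,\infty)$.

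*Case $(2,1)$.* Here $B\ge|\underline A_1'(5)|>0.0106$, so $d_1<5$ and $E_1\le0.0295$. Thus
$$A(p_{1,-1})\le0.0295-\underline A_1(5)\le0.0092.$$
Since $\underline A_2(3)>0.029$, we get $t>3$ and $d_{-1}>6$. Also $E_{-1}\le0.0092+A_3(0)<0.0333$, so (9) and Lemma 2(b) force $d_{-1}>13$. Then $t>8$ and $x_2-x_{-1}>3$. Hence $E_{-1}\le A_2(8)+A_3(3)\le0.0192$. But (9) gives $E_{-1}\ge0.0245$, a contradiction.

*Case $(1,1)$.* Here $E_1=E_{-1}=A(p_{1,-1})$. Since $d_{-1}>5$, this value is at least $0.0245$. So $t<4$ by the table, and $d_1>4$ by (9) and Lemma 2(a). Then $B\ge|\underline A_2'(4)|>0.008$, so $d_1<6$ by (11).

It follows that $6<d_{-1}<10$, so $E_1=E_{-1}\ge0.0333$. In turn, $d_1>5$ and $t<3.5$. Then $B\ge|\underline A_2'(3.5)|>0.0098$, contradicting (11).

*Step 6. Long echelons.* Let $m'=0$ in the lane game, with all $d_i\in[\frac12,5000]$. The ordering and $\epsilon_i=0$ now hold by hypothesis. Steps 3 and 4 use an upper bound on the gaps only through $d=d_m\le24$, so it remains to exclude $24\le d\le5000$.

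In this range,
$$\Sigma_m\le\sum_{k\ge0}\pi(d^2+k^2\beta^2)^{-3/2}\le\frac{\pi}{d^3}+\frac{\pi}{\beta d^2}.$$
So (5), (6) and the first inequality of (8) give
$$\frac1{d+\ell}-1.7\cdot10^{-4}\le1.0045\,\Sigma_m\le\frac{1.9}{d^2}\le\frac{0.13}{d+\ell}.$$
This is false for $d\le5000$. ∎

*Remark 2.* Only Step 5 uses a second-order condition. For echelons, and for all line formations with $n\ge4$, the first-order conditions already have no solution.

### C. Absence of the NE in the lane game

We need bounds on the profiles $F_k(x)=f(x,k\beta)$ that hold on the whole real line.

**Lemma 3.**

*(a) For all $x$ and all $t\ge0$, $F_1(x)-F_1(x-t)\le\ln(1+t/\ell)+0.034$.*

*(b) $h(x,\beta)\le\ln(1+0.775/R)$, and $F_1(x)\le h(x,\beta)$ for $x\le-\frac12$.*

*(c) $F_1(-3.5)\ge5.86$. Moreover, $F_1\le6.21$ on $\mathbb R$, $F_1\le5.15$ on $[-\frac12,0]$, and $F_1\le3.11$ outside $(-350,0)$.*

*(d) For $k\ge2$, let $c_k=\ln\frac{k^2}{k^2-1}$. Then $-0.3c_k\le F_k\le2c_k$ on $\mathbb R$, and $F_k\ge0$ on $[-700,700]$.*

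*Proof of Theorem 3(i).* Suppose first that an arm has at least two followers, say $m\ge2$. Apply Theorem 1 with every $\mathcal P_k=\mathbb R$. Since $\sum_{k\ge2}c_k=\ln2$, we have $\sum_{k\ge2}\lambda_k(t)\le2.3\ln2<1.6$. Choosing $t=-3.5-z$ gives
$$G_1(z)\ge5.86-F_1(z)-1.6 .$$
If $z\notin(-350,0)$, this is at least $1.15$.

Now let $z=-d\in(-350,0)$. In $G_2$ choose $t=-d-3.5$, so that bird $m-1$ drops behind bird $m$. Lemma 1(a) and (5) give $\sum_{k\ge2}\lambda_k(t)\le10^{-4}|t|<0.036$. With Lemma 3(a),
$$G_2(z)\ge5.86-F_1(d)-\ln\Big(1+\frac{d+3.5}{\ell}\Big)-0.07 .$$
The growth of the logarithm is offset by the decay of $h(d,\beta)=F_1(d)+F_1(-d)$. Indeed, $1+d/\ell=R/r^2$ and $R\le0.03835$, so
$$h(d,\beta)+\ln\Big(1+\frac{d+3.5}{\ell}\Big)\le\ln\frac{R+0.775}{r^2}+\ln\Big(1+\frac{3.5}{\ell}\Big)\le6.44 .$$
Hence $G_1(z)+G_2(z)\ge3.6$. For every $z$, therefore, $\max(G_1,G_2)\ge1.15>6.21/6$.

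It remains to treat $m=m'=1$. At an NE, neither follower $i$ gains by moving to $x=-3.5$. So $F_1(x_i)\ge5.86-2.3c_2>5.19$, and $x_i\in(-350,-\frac12)$ by Lemma 3(c).

The $F_2$ term after that move is therefore nonnegative, and the bound improves to $F_1(x_i)\ge5.86-2c_2>5.28$. By Lemma 3(b), $|x_i|<23.5$. The configuration is thus a line formation, which contradicts part (ii). ∎

### D. Absence of the NE in the planar game

*Proof of Theorem 3(iii).* Suppose a collision-free configuration is an NE. All pairs have $s\ge0.2$, so $|\theta|\le0.31$.

Let $i,j$ be two followers with the largest longitudinal coordinates. Each has at most two birds ahead of it. By (4) and (6), $0.69\,\Sigma_i\le2/\ell$. By (3), every other bird is then at distance at least $2.43$ from $i$.

For these pairs, $s\ge2.43-\beta>0.64$ and $|\theta|\le0.032$. Repeating the argument gives $\Sigma_i\le0.136$, distances at least $2.75$, and $s\ge0.96$. The same holds for $j$.

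Take $w=(\frac12,0)$. Moving bird $i$ forward by $\tau\le\frac12$ multiplies each $\sigma$ by at least $1-\tau/0.96$, and keeps $|\theta|\le0.06$. Among the birds $k\ne i,j$, only the leader can be ahead of $i$. By Lemma 1(a) and (4),
$$L_i(w)\le1.06\cdot0.136\int_0^{1/2}\Big(1-\frac{\tau}{0.96}\Big)^{-3}d\tau+\frac1\ell<0.3 .$$
Likewise $L_j(w)<0.3$.

To bound the mutual benefit, put $\zeta=y+\mathrm i\sqrt R$. Then $|\zeta^2-\beta^2|\ge2\beta\sqrt R$ and $\beta^2-\gamma^2=\pi$. So (1) gives, for all $(x,y)$,
$$h(x,y)=2\ln\Big|\frac{\zeta^2-\gamma^2}{\zeta^2-\beta^2}\Big|\le2\ln\Big(1+\frac{\pi}{2\beta r}\Big)<6.28 .$$
Direct evaluation gives $f(w)>3.57$. Since $2\cdot3.57>6.28+0.6$, Theorem 2 yields a contradiction. ∎

*Remark 3.* The moves in this proof keep the configuration collision-free. So (iii) remains true if only such moves are allowed. The condition $n\ge2$ is necessary in (i), because $F_1$ attains its maximum by Lemma 3(c).

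## V. Conclusion

In the fixed-wing model of [3], the absence of selfish equilibria does not depend on the spacing window, the one-sided shape, or the two-neighbor cutoff. The lane game has no pure NE for any $n\ge2$. Lateral freedom does not restore local equilibria among line formations, nor, when all pairs interact, collision-free equilibria of any shape.

These results concern identical birds, a fixed leader and the parameter values of [3]. Local equilibria outside the ranges of Theorem 3(ii), for example with one bird directly behind another, are not excluded. Flapping wakes and objectives other than individual upwash would require a separate analysis.

## References

[1] I. L. Bajec and F. H. Heppner, "Organized flight in birds," *Animal Behaviour*, vol. 78, pp. 777–789, 2009.

[2] D. Hummel, "Aerodynamic aspects of formation flight in birds," *Journal of Theoretical Biology*, vol. 104, pp. 321–347, 1983.

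[3] M. Shi and J. M. Hendrickx, "Are energy savings the only reason for the emergence of bird echelon formation?" arXiv:2103.13381, 2021. Conference version: "Energy savings alone cannot explain the emergence of birds echelon formations," *IEEE CDC*, 2021, pp. 6964–6969. Numbering refers to the arXiv version.

[4] M. Shi, I. Ransquin, P. Chatelain, and J. M. Hendrickx, "Whose energy cost would birds like to save? A revisit of the migratory formation flight," bioRxiv 2023.03.17.533072, 2023.

[5] L. E. Beaver, C. Kroninger, M. Dorothy, and A. A. Malikopoulos, "A constraint-driven approach to line flocking: The V formation as an energy-saving strategy," arXiv:2209.11664, 2022.

[6] O. Pomerenk and K. S. Breuer, "A minimal wake-vortex model explains formation flight of flapping birds," arXiv:2602.22043, 2026.

[7] M. M. Munk, "The minimum induced drag of aerofoils," NACA Report 121.

[8] C. d'Aspremont, J. J. Gabszewicz, and J.-F. Thisse, "On Hotelling's 'Stability in competition'," *Econometrica*, vol. 47, pp. 1145–1150, 1979.

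## Appendix: Proofs of the lemmas

### Proof of Lemma 1

For $x<0$, we have $f(x,y)=h(x,y)-f(-x,y)$ and $h_x=D$. So it suffices to treat $x\ge0$. With $W=\xi^2+u^2+R$, let
$$q=\frac1{2S(S+x)}=\frac12\int_x^\infty W^{-3/2}\,d\xi .$$
Since $W\ge\sigma^2+(\xi-x)^2$, we have
$$\int_x^\infty W^{-5/2}d\xi\le\tfrac23\sigma^{-4},\qquad \int_x^\infty W^{-7/2}d\xi\le\tfrac8{15}\sigma^{-6}.$$
Differentiating under the integral gives $|q_{uu}|\le4\sigma^{-4}$ and $|q_{uuR}|\le12\sigma^{-6}$. Also, from (1),
$$f=\langle xS_0^{-3}-2q-2uq_u\rangle_y .$$
In particular, $f\to0$ as $x\to+\infty$.

(a) Let $\psi_c(v)=v^{-3/2}-3cv^{-5/2}$. Then
$$f_x=\big\langle\psi_{x^2}(\sigma^2+r^2)+\psi_{u^2}(\sigma^2+R)-\kappa q_{uu}\big\rangle_y .$$
For the left derivative at $x=0$, the last sign is reversed.

We have $\psi_{x^2}(\sigma^2)+\psi_{u^2}(\sigma^2)=-\sigma^{-3}$. For $v\ge\sigma^2$, we have $-1.5\sigma^{-5}\le\psi_c'(v)\le7.5c\,\sigma^{-7}$. So the integrand differs from $-\sigma^{-3}$ by at most $7.5R\sigma^{-5}+4\kappa\sigma^{-4}$. Now use $R\le r^2+\kappa\sigma$.

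(b) We have
$$f_y=\Big\langle-3xuS_0^{-5}-\int_x^\infty u\,(15u^2/W-9)\,W^{-5/2}d\xi\Big\rangle_y .$$
The two terms are at most $1.5\sigma^{-3}$ and $6\sigma^{-3}$ in absolute value.

(c) For $x>0$,
$$f_{xx}=\big\langle x(15x^2S_0^{-7}-9S_0^{-5})+(x+\kappa)(15u^2S^{-7}-3S^{-5})-\kappa^2q_{uuR}\big\rangle_y .$$
At $r=\kappa=0$, the integrand is $3x\sigma^{-5}=-\partial_x\sigma^{-3}$. By the mean value theorem in $S_0^2$ and $S^2$, the error is at most
$$(30r^2+45R+12\kappa^2)\sigma^{-6}+12\kappa\sigma^{-5}.$$
For $\sigma\ge2.6$, this is below $0.008\sigma^{-3}$. ∎

### Proof of Lemma 2

For $0\le c\le4\beta^2$, the function $d(d+\ell)^2(d^2+c)^{-5/2}$ decreases on $d\ge3.3$. Indeed, $d$ times its logarithmic derivative is
$$1+\frac{2d}{d+\ell}-\frac{5d^2}{d^2+c},$$
which is below $2-2.3$ for $d\le\ell$ and below $3-4.7$ for $d\ge\ell$. So $(d+\ell)^2|A_1'|$ and $(d+\ell)^2|\underline A_1'|$ decrease. Hence $\underline\phi$ and $\overline\phi$ are unimodal on $[3.3,\infty)$.

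(a) The values of $\overline\phi$ at $4,5,6,8,10$ are, to five decimals,
$$0.01619,\quad0.02903,\quad0.03455,\quad0.03740,\quad0.03665 .$$
So $\overline\phi$ increases up to $6$, and its maximizer lies in $[6,10]$. On that interval $\underline A_1$ is convex. Replacing it by its tangent at $8$ gives a convex upper bound for $\overline\phi$. The endpoint values of this bound are below $0.0375$ and $0.03799$.

(b) The values of $\underline\phi$ at $5,6,13,24$ are, to five decimals,
$$0.02869,\quad0.03444,\quad0.03403,\quad0.02526 .$$
The claims follow from unimodality.

(c) The expression equals $(d+\ell)^{-2}\big((d+\ell)^2|A_1'|-0.98\big)$, so it decreases while it is positive. By (2), $|A_1'(d)|=(2A_1(d)-[1/\sigma]_\beta)/d$, which gives $|A_1'(5)|<0.01105$ and the first bound. For $d\ge6$, we have $|A_1'(d)|\le3A_1(6)/6<0.0064$. ∎

### Proof of Lemma 3

(a) For $|x|\ge\frac12$, Lemma 1(a) and (4) give $F_1'\le\mathbf 1_{x<0}/(|x|+\ell)$.

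For smaller $|x|$, put $\rho=\sqrt{x^2+r^2}$. We have $S_0=u+\rho^2/(S_0+u)$ for $u\ge0$, and $[u]_\beta=0$. Hence
$$F_1=\Big[\frac{x}{S_0+u}-\ln(S+x)\Big]_\beta ,$$
where the points $u=0,2\beta$ carry a plus sign and $u=2a,2$ a minus sign.

First differentiate with $R$ frozen. The point $u=0$ contributes
$$\frac{r^2}{\rho^3}-\frac1S\le-\frac{x^2}{\rho^3}+\frac{\kappa}{2r^2}.$$
At a point $u>0$, the derivative lies in $[-1/u,\,1/(2u)]$. So the other three points contribute at most $\frac1{4\beta}+\frac1{2a}+\frac12<1.28$.

The variation of $R$ contributes at most $\kappa|[q]_\beta|\le1/\ell$. Here we use that $q=1/(2S(S+x))$ decreases in $u\ge0$ and satisfies $0<q\le1/R$, for either sign of $x$. Altogether, $F_1'\le1.4-x^2/\rho^3$.

The function $x^2/\rho^3$ is unimodal in $|x|$, and exceeds $1.9$ at $|x|=0.012$ and at $|x|=\frac12$. Thus, for all $x\ne0$,
$$F_1'(x)\le\frac{\mathbf 1_{x<0}}{|x|+\ell}+1.4\cdot\mathbf 1_{|x|<0.012}. \tag{12}$$
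Integrating gives (a).

(b) By (1),
$$h(x,\beta)=\ln\frac{(4+R)(4a^2+R)}{R(4\beta^2+R)} .$$
Comparing coefficients gives $(4+R)(4a^2+R)\le(4\beta^2+R)(R+0.775)$. By (12) and $F_1(+\infty)=0$, we have $F_1\ge0$ on $[0.012,\infty)$. This gives the second claim.

(c) Direct evaluation gives $F_1(-3.5)>5.86$ and $F_1(-\frac12)<5.08$. With (a), the latter yields the bound on $[-\frac12,0]$.

By (b), $F_1(0)=h(0,\beta)/2\le3.093$. By (12), $F_1\le3.11$ on $[0,\infty)$. For $x\le-\frac12$, (b) gives $F_1\le6.21$, and for $x\le-350$ it gives $F_1\le3.06$.

(d) Here $u\ge\beta$, and $\langle u^{-2}\rangle_{k\beta}=[-\ln u]_{k\beta}\le c_k$. For $d\ge0$, integrating Lemma 1(a) from $d$ to $\infty$ gives
$$0\le F_k(d)\le1.01\big\langle(u^2+d^2)^{-1}\big\rangle_{k\beta}.$$
Also,
$$F_k(-d)=\Big\langle\frac{2(u^2-R)}{(u^2+R)^2}\Big\rangle_{k\beta}-F_k(d),$$
and this integrand lies between $-\frac14u^{-2}$ and $2u^{-2}$. The upper bound follows.

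For the lower bound, subtract $1.01(u^2+d^2)^{-1}$ from the integrand. If $R\le u^2/10$, the result is at least $(1.48-1.01)u^{-2}>0$. This covers all $d\le700$. If $R>u^2/10$, then $d>5u$, and the result is at least $-(\frac14+\frac{1.01}{26})u^{-2}>-0.3u^{-2}$. ∎
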